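# A one-sided chaining proof of weak convergence for local random fields of kernel density estimators

Claude

*Autonomous unpublished manuscript*

Abbreviated Title: ONE-SIDED CHAINING

**Abstract**

Nishiyama (1997) proved that a centered kernel density estimator for i.i.d. data in $\mathbb R^d$, normalized and viewed on the scale of its bandwidth $b_n$ around a continuity point of the density, converges weakly to a Gaussian field when $b_n\to0$ and $nb_n^d\to\infty$. The kernel is symmetric, compactly supported, and either Hölder continuous or a product of unimodal kernels. We give a short proof for both classes at once, in which Ossiander's theorem is replaced by the inequality $e^x\le 1+x+x^2$ for $x\le1$ and a union bound. We also prove the part of the theorem that concerns the bias for locally $C^2$ densities, after correcting an exponent and a factor $1/2$ in its statement.

*AMS subject classifications:* 60F17, 62G07, 62G20.

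*Keywords and phrases.* Weak convergence, kernel estimator, chaining, one-sided inequality.

## 1 Introduction and results

The asymptotic normality of a kernel density estimator at a point has a functional version, in which the point moves over a window as wide as the bandwidth. Nishiyama (1997) deduced it from a triangular-array form of the bracketing central limit theorem of Ossiander (1987). A general limit theory for local empirical processes, covering kernel estimators, is due to Einmahl and Mason (1997).

The difficulty is tightness. For Hölder kernels alone one could combine a moment inequality with Kolmogorov's criterion, but this excludes kernels with jumps. For those, the links of a chain become small in $L^2$ without becoming uniformly small, and Bernstein's inequality deteriorates along the chain. The usual proof of Ossiander's theorem meets this problem by adaptive truncation; see Pollard (2002). For bounded classes with few brackets, one can instead use moment bounds and stop the chain at a depth depending on $n$, as in Andrews and Pollard (1994).

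This note avoids the problem by approximating each increment of the kernel *from above*, by a decreasing sequence of envelopes. Every link after the first is then nonpositive. An upper-tail bound for a centered sum needs only a variance bound and an *upper* bound on the summands, so one elementary inequality applies at all levels of the chain. No truncation, stopping level, symmetrization or entropy theorem is needed, and the same estimate gives the continuity of the limit.

Chaining through nested brackets is classical and appears in the bracketing proofs just cited. Lemma 4 below is the standard Bernstein computation, and the observation that summands of one sign have a sub-Gaussian tail on one side can be found, for example, in Maurer (2003). Our contribution is to arrange the chain so that this is the only tail required. We do not know an earlier proof that does so.

Let $X_1,X_2,\dots$ be i.i.d. in $\mathbb R^d$ with density $f$. Fix $x_0\in\mathbb R^d$ and positive bandwidths $b_n$ with

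$$b_n\to0,\qquad m_n:=nb_n^d\to\infty .$$

We write $x^{(p)}$ for the coordinates of $x$ and put $|x|=\max_p|x^{(p)}|$. The kernel $K:\mathbb R^d\to\mathbb R$ is taken from one of two classes.

**Condition 1 (smooth kernel)** *$K$ is even, has compact support and integral one, and $|K(x)-K(y)|\le L|x-y|^\alpha$ for some $L,\alpha>0$ and all $x,y$.*

**Condition 2 (monotone kernel)** *$K(x)=\prod_{p=1}^dK_p(x^{(p)})$, where each $K_p:\mathbb R\to\mathbb R$ is even, has compact support and integral one, and is non-increasing on $[0,\infty)$.*

For $u\in\mathbb R^d$ define

$$\widehat f_n(x_0+b_nu)=\frac1{m_n}\sum_{i=1}^nK\Big(\frac{X_i-x_0}{b_n}-u\Big),$$

$$Z^n(u)=\sqrt{m_n}\,\big\{\widehat f_n(x_0+b_nu)-E\widehat f_n(x_0+b_nu)\big\},$$

$$R^n(u)=\sqrt{m_n}\,\big\{\widehat f_n(x_0+b_nu)-f(x_0+b_nu)\big\}.$$

Weak convergence, denoted by $\Longrightarrow$, and outer probability $P^*$ are understood as in Van der Vaart and Wellner (1996).

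**Proposition 1** *Assume Condition 1 or 2, and let $f$ be continuous at $x_0$. For every bounded $U\subset\mathbb R^d$ we have $Z^n\Longrightarrow Z$ in $\ell^\infty(U)$, where $Z$ is a tight centered Gaussian process with continuous paths and*

$$EZ(u)Z(v)=f(x_0)\int K(y-u)K(y-v)\,dy. \tag{1}$$

Now take bounded sets $U_1\subset U_2\subset\cdots$ with union $\mathbb R^d$. The space $\ell^\infty_{\rm loc}(\mathbb R^d)$ consists of the functions bounded on each $U_i$, with the metric

$$D(z_1,z_2)=\sum_{i\ge1}2^{-i}\Big(1\wedge\sup_{U_i}|z_1-z_2|\Big).$$

**Theorem 2** *Assume Condition 1 or 2.*

(i) *If $f$ is continuous at $x_0$, then $Z^n\Longrightarrow Z$ in $\ell^\infty_{\rm loc}(\mathbb R^d)$, where $Z$ is a centered Gaussian process on $\mathbb R^d$ with continuous paths and covariance* (1).

(ii) *Let $f$ be twice continuously differentiable near $x_0$, with Hessian $H$ at $x_0$, and put $\beta=\frac12\int y^{\top}Hy\,K(y)\,dy$. Then, uniformly for $u$ in bounded sets,*

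$$R^n(u)-Z^n(u)=\sqrt{nb_n^{d+4}}\,\{\beta+o(1)\}. \tag{2}$$

*In particular, if $nb_n^{d+4}\to h<\infty$, then $R^n\Longrightarrow\sqrt h\,\beta+Z$ in $\ell^\infty_{\rm loc}(\mathbb R^d)$.*

*Remark.* Part (ii) is printed in Nishiyama (1997) with $nb_n^{5d}$ in place of $nb_n^{d+4}$, and without the factor $\frac12$. In that form it is false, as Section 3 shows. The assumptions on $f$ and $K$ are unchanged here. If $f$ is unbounded away from $x_0$, then $R^n$ need not be bounded on every $U_i$. In that case (ii) is read in the space of all real functions on $\mathbb R^d$, on which $D$ is still a metric.

## 2 Proofs

Apart from Lindeberg's theorem, we use only general facts about weak convergence, including the two below. Neither supplies a probability estimate. See Van der Vaart and Wellner (1996), Theorems 1.5.4 and 1.5.7 and Addendum 1.5.8 for (a), and Theorem 1.6.1 for (b).

**Theorem 3** (a) *Let $V^n$ be processes with bounded paths on a bounded set $U\subset\mathbb R^d$. Suppose that their finite-dimensional distributions converge and that, for every $\eta>0$,*

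$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}P^*\Big(\sup_{u,v\in U,\ |u-v|<\delta}|V^n(u)-V^n(v)|>\eta\Big)=0. \tag{3}$$

*Then $V^n$ converges weakly in $\ell^\infty(U)$ to a tight limit with uniformly continuous paths.*

(b) *A sequence in $\ell^\infty_{\rm loc}(\mathbb R^d)$ converges weakly to a tight limit if its restriction to each $U_i$ does so in $\ell^\infty(U_i)$.*

Assume that $f$ is continuous at $x_0$, and fix a bounded set $U$. Let $S$ be the compact set $\operatorname{supp}K+\{s:\operatorname{dist}(s,U)\le1\}$, and put $M=f(x_0)+1$. We consider only $n$ so large that $f(x_0+b_ny)\le M$ for $y\in S$. The variables $Y_i=(X_i-x_0)/b_n$ have density $b_n^df(x_0+b_ny)$, so

$$nEg(Y_1)\le Mm_n\int g\qquad\text{for Borel }g\ge0\text{ vanishing off }S. \tag{4}$$

For bounded Borel $g$ set

$$\nu_n(g)=\frac1{\sqrt{m_n}}\sum_{i=1}^n\{g(Y_i)-Eg(Y_i)\}.$$

Thus $Z^n(u)=\nu_n(K(\cdot-u))$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure, and $\|\cdot\|_\infty$ is the supremum norm.

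**Lemma 4** *Let $\varepsilon>0$, and let $g$ be a bounded Borel function vanishing off $S$, with $\|g\|_2\le\varepsilon$ and $g\le\varepsilon\sqrt{m_n}$. Then $P(\nu_n(g)>t\varepsilon)\le e^{M-t}$ for all $t$.*

*Proof.* The variable $W=g(Y_1)/(\varepsilon\sqrt{m_n})$ satisfies $W\le1$, and $nEW^2\le M$ by (4). Since $e^x\le1+x+x^2$ for $x\le1$, we have $Ee^W\le\exp(EW+EW^2)$. Hence

$$Ee^{\nu_n(g)/\varepsilon}=\big(e^{-EW}Ee^W\big)^n\le e^M,$$

and Markov's inequality applies. □

Note that the hypothesis $g\le\varepsilon\sqrt{m_n}$ holds automatically when $g\le0$, however small $\varepsilon$ is.

*Proof of Proposition 1.* The summands of $Z^n(u)$ are bounded by $2\|K\|_\infty/\sqrt{m_n}\to0$, and

$$EZ^n(u)Z^n(v)=\int K(y-u)K(y-v)f(x_0+b_ny)\,dy+O(b_n^d)$$

tends to the right side of (1). Lindeberg's theorem gives the finite-dimensional convergence. By Theorem 3(a), it remains to prove (3) for $Z^n$.

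[*Envelopes of the kernel.*] For integers $k\ge0$ put

$$K_k^+(y)=\sup_{|z|<2^{-k}}K(y-z),\qquad K_k^-(y)=\inf_{|z|<2^{-k}}K(y-z),\qquad w_k=K_k^+-K_k^-.$$

The functions $K_k^\pm$ are semicontinuous, hence Borel. We claim that

$$\|w_k\|_2=O(2^{-\gamma k})\qquad\text{for some }\gamma>0. \tag{5}$$

Write $\delta=2^{-k}$. Under Condition 1, $w_k\le L(2\delta)^\alpha$ and $w_k$ vanishes off a fixed compact set, so we may take $\gamma=\alpha$. Under Condition 2 the $K_p$ are nonnegative, and

$$\prod_pK_p\big(|y^{(p)}|+\delta\big)\le K_k^-(y)\le K_k^+(y)\le\prod_pK_p\big((|y^{(p)}|-\delta)\vee0\big).$$

On either side, the integral of the $p$-th factor differs from one by at most $2\delta K_p(0)$. Therefore $\int w_k=O(\delta)$. Since $0\le w_k\le K(0)$, we may take $\gamma=1/2$.

Choose $C>0$ such that $\varepsilon_k:=C2^{-\gamma k}$ satisfies $3\|w_k\|_2\le3\|w_{k-1}\|_2\le\varepsilon_k$ for all $k\ge1$.

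[*A decreasing chain.*] For $u\in U$ and $k\ge1$, let $u_k=2^{-k}\lfloor2^ku\rfloor$, rounding each coordinate down. The point $u_k$ takes at most $A2^{dk}$ values, where $A$ depends only on $U$, and it determines $u_{k-1}$. The open cubes $Q_k(u)=\{s:|s-u_k|<2^{-k}\}$ contain $u$. They decrease with $k$, because $|u_{k+1}-u_k|\le2^{-k-1}$.

Fix $j\ge1$. For $u,v\in U$ with $|u-v|<2^{-j}$, and for $k\ge j$, define

$$g=K(\cdot-u)-K(\cdot-v),\qquad g_k=K_k^+(\cdot-u_k)-K_k^-(\cdot-v_k).$$

These functions vanish off $S$. Since $g_k(y)$ is the supremum of $K(y-s)-K(y-t)$ over $s\in Q_k(u)$ and $t\in Q_k(v)$, we have

$$g_j\ge g_{j+1}\ge\cdots\ge g,\qquad g_k-g\le w_k(\cdot-u_k)+w_k(\cdot-v_k). \tag{6}$$

Also $|g|\le w_j(\cdot-u)$. The links of the chain are $\Delta_j=g_j$ and $\Delta_k=g_k-g_{k-1}$ for $k>j$. By (6),

$$\Delta_j\le2\|K\|_\infty,\qquad\|\Delta_j\|_2\le\|g\|_2+\|g_j-g\|_2\le3\|w_j\|_2\le\varepsilon_j,$$

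and for $k>j$,

$$\Delta_k\le0,\qquad\|\Delta_k\|_2\le\|g_{k-1}-g\|_2\le2\|w_{k-1}\|_2\le\varepsilon_k.$$

So as soon as $\varepsilon_j\sqrt{m_n}\ge2\|K\|_\infty$, Lemma 4 applies to every link $\Delta_k$, at every level $k\ge j$, with $\varepsilon=\varepsilon_k$. Fix such an $n$.

[*The union bound.*] The link $\Delta_k$ is determined by $(u_k,v_k)$, so there are at most $A^22^{2dk}$ links at level $k$. Take $t=2dk$ in Lemma 4. Outside an event of probability at most

$$p_j=A^2e^M\sum_{k\ge j}(2/e)^{2dk},$$

all links at all levels $k\ge j$ satisfy $\nu_n(\Delta_k)\le2dk\varepsilon_k$. Put $\eta_j=2d\sum_{k\ge j}k\varepsilon_k$. Outside that event, for all $u,v$ as above and all $J>j$,

$$Z^n(u)-Z^n(v)=\sum_{k=j}^J\nu_n(\Delta_k)+\nu_n(g-g_J)\le\eta_j+\nu_n(g-g_J).$$

As $g-g_J\le0$, the last term is at most its centering part. By (4) and (6),

$$\nu_n(g-g_J)\le M\sqrt{m_n}\,\|g_J-g\|_1\le M\sqrt{m_n\operatorname{Leb}(S)}\;\varepsilon_J.$$

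Letting $J\to\infty$ with $n$ fixed gives $Z^n(u)-Z^n(v)\le\eta_j$. The same bound holds with $u$ and $v$ interchanged. Consequently

$$\limsup_{n\to\infty}P^*\Big(\sup_{u,v\in U,\ |u-v|<2^{-j}}|Z^n(u)-Z^n(v)|>\eta_j\Big)\le p_j.$$

Both $\eta_j$ and $p_j$ tend to zero as $j\to\infty$, which proves (3). □

*Proof of Theorem 2.* First let $U_i=[-i,i]^d$. Proposition 1 and Theorem 3(b) give $Z^n\Longrightarrow Z$, where $Z$ is centered Gaussian with covariance (1). Its paths are continuous on each cube, hence on $\mathbb R^d$. For any other choice of the $U_i$, each of them lies in a cube, so the continuous mapping theorem transfers the convergence to the corresponding metric. This proves (i).

For (ii), a change of variables and $\int K=1$ give

$$R^n(u)-Z^n(u)=\sqrt{m_n}\int K(y)\big\{f(x_0+b_nu+b_ny)-f(x_0+b_nu)\big\}\,dy.$$

By Taylor's formula and the continuity of the Hessian, the expression in braces equals

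$$b_n\,y^\top\nabla f(x_0+b_nu)+\tfrac12b_n^2\,y^\top Hy+o(b_n^2),$$

uniformly for $y\in\operatorname{supp}K$ and $u$ in a bounded set. The linear term integrates to zero because $K$ is even, and (2) follows. If $nb_n^{d+4}\to h$, the non-random distance $D(R^n,Z^n+\sqrt h\,\beta)$ tends to zero. Part (i) and Slutsky's lemma finish the proof. □

## 3 Remark

Both corrections in Theorem 2(ii) are necessary. The printed version asserts that $nb_n^{5d}\to h<\infty$ implies $R^n\Longrightarrow2\sqrt h\,\beta+Z$. Let $f$ be the standard normal density on $\mathbb R^d$, let $x_0=0$, let $K$ be the indicator of $[-\frac12,\frac12]^d$, and let $b_n=n^{-1/(5d)}$. Then

$$nb_n^{5d}=1,\qquad nb_n^{d+4}=n^{4(d-1)/(5d)},\qquad\beta=-\frac{d\,f(0)}{24}<0.$$

By (2), for $d=1$ the limit of $R^n$ is $\beta+Z$ rather than $2\beta+Z$. For $d\ge2$, $R^n(0)\to-\infty$ in probability. The discrepancy comes from the Taylor expansion in the original proof, which has $b_n^d$ and $b_n^{2d}$ in place of $b_n$ and $\frac12b_n^2$. It does not affect Proposition 1 or Theorem 2(i).
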